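# The Labeling Overhead of Learning with Labeling Induced Abstentions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a system sends some of its inputs to human reviewers, that reviewed inputs need no prediction, and that they are the only source of labels. Amin, DeSalvo and Rostamizadeh showed that competing at the passive rate with the best classifier and requester of request rate $\rho$ takes $\Omega((\eta+\rho)T)$ labels, where $\eta$ is the optimal conditional error. A bound of this form does not say whether any labels beyond $\rho T$ are needed. We prove an additive lower bound with coefficient one on $\rho T$. We also give an algorithm that matches our lower bounds, up to logarithmic factors, at every training budget of at least $\rho$. With no extra budget, the optimal rate is $T^{-1/3}$. It becomes $T^{-1/2}$ if predictions made during training may leave the hypothesis class. The upper bounds hold for all VC classes, apply to every round, and involve no disagreement coefficient.

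## 1 Introduction

We study a prediction system in which a request for a label has two effects: it supplies a training example, and it relieves the model of that example. Think of a payment service whose analysts can inspect a fraction $\rho$ of all transactions. The analysts are most useful on transactions that the model will get wrong, but these need not be the ones from which the model would learn the most. The designer must decide how much additional review to pay for during training, and what is lost by paying for none.

Amin et al. [2021] formalized this problem as *dual purpose labeling*. The learner competes with the best pair of a hypothesis $h\in\mathcal H$ and a requester $r\in\mathcal R$ of request rate at most $\rho$. A pair is scored by its error conditioned on not requesting, and $\eta$ denotes the best score. Their main theorem states that learning at the passive rate $\sqrt{d\eta/t}$ requires $\Omega((\eta+\rho)T)$ labels, where $d$ is the VC dimension. Their algorithm, DPL-IWAL, learns finite classes at rate $\tilde O(1/\sqrt t)$ with $\rho T+\tilde O(\theta\eta T+\theta\sqrt T)$ labels, where $\theta$ is a disagreement coefficient.

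These results leave the designer's question open. When $\rho\ge\eta$, the lower bound is $\Omega(\rho T)$, which is compatible with zero overhead. In fact, we observe in Section 3 that the hard distributions behind it can be learned at rate $O(\sqrt{d\eta/T})$ with zero overhead once $\rho$ is a few times $\eta$. In the upper bound, $\theta$ can be large enough to make the guarantee vacuous.

Our first result is an additive lower bound. For a family of classes that includes halfspaces, reaching excess error $\epsilon$ both during and after training requires
$$\rho T-2\epsilon T+\Omega(d\eta^2/\epsilon^2)$$
labels. At the passive rate the overhead is therefore $\Omega(\eta T)$. An algorithm with no overhead, and in particular any proper algorithm, has excess error $\Omega((d\eta^2/T)^{1/3})$.

Our second result is the full trade-off. If the request rate during training may be $\rho+b$, the minimax number of rounds needed for excess error $\epsilon$ is
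$$\tilde\Theta\left(\frac{d\eta}{\epsilon^2}+\frac{d\eta^2/\epsilon^2+d/\epsilon}{b+\min\{\rho,\epsilon\}}\right).\tag{1}$$
So only an amount $\min\{\rho,\epsilon\}$ of the existing budget can be diverted to learning. Our algorithm, DPL-Exchange, attains (1) without knowing $\eta$, $\epsilon$ or $T$. At the rate of DPL-IWAL, it reduces the overhead from $\tilde O(\theta\eta T+\theta\sqrt T)$ to $O(\eta^2T)+\tilde O(\sqrt{dT})$.

Finally, we identify the cause of the slow rate. Suppose that the learner may predict outside $\mathcal H$ during training, while still returning a pair from the reference class. Then the denominator under $d\eta^2/\epsilon^2$ in (1) becomes $b+\rho$, and this is again tight. The rate $\tilde O(1/\sqrt t)$ is then attainable with no overhead at all.

We work with the misclassification loss and $\eta\le1/4$, which is the setting of the main theorem of Amin et al. Their upper bound also covers other bounded losses and larger $\eta$, and ours does not.

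### 1.1 Related Work

The conditional objective comes from learning with abstention [Chow, 1970, El-Yaniv and Wiener, 2010]. Cortes et al. [2018] and the censored model of Montasser [2026] hide the label upon abstention, which is the reverse of our feedback. Gangrade et al. [2021] use the same feedback as we do, but compete with a selective classifier that makes no mistakes. They show that the product of mistakes and excess abstentions is $\Omega(T)$. The term $d/\epsilon$ in (1) is the counterpart of that trade-off. The terms involving $\eta$ do not arise in their model.

In active learning, the lower bound $d\eta^2/\epsilon^2$ is due to Kääriäinen [2006] and Beygelzimer et al. [2009]. Lower bounds of order $1/\epsilon$ appear in Dasgupta [2005] and Hanneke and Yang [2015]. We reuse both kinds of construction. Hanneke [2025] showed that the leading term $d\eta^2/\epsilon^2$ is attainable with no disagreement coefficient, so the removal of $\theta$ in ordinary active learning is his result. Shekhar et al. [2019] study active learning of nonparametric classifiers with a bounded abstention rate. In these works, queries do not compete with abstentions for a shared budget. That competition is our subject.

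The exponent $1/3$ is familiar from games in which only a costly action reveals the outcome [Cesa-Bianchi et al., 2006], and recently from conformal prediction [Skalse et al., 2026]. Here the benchmark itself buys $\rho T$ labels, so a lower bound must show that these labels cannot be redirected cheaply.

Several ingredients of our algorithm have precedents. Elimination with a low-variance exploration distribution is due to Dudík et al. [2011a], and Huang et al. [2015] use a related design in active learning. Erez et al. [2026] find such distributions by multiplicative weights. Our estimator uses a control variate, as in doubly robust estimation [Dudík et al., 2011b]. The comparison between abstaining and guessing at random appears in Neu and Zhivotovskiy [2020], Puchkin and Zhivotovskiy [2021], and Zhu and Nowak [2022].

## 2 Setting and Preliminaries

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ and $\mathcal R\subseteq\{0,1\}^{\mathcal X}$, and let $P$ be an unknown distribution on $\mathcal X\times\{-1,1\}$. Fix $\rho\in[0,1/2]$ and let $\mathcal R_\rho=\{r\in\mathcal R:P(r(x)=1)\le\rho\}$. As in Amin et al., the learner is given $\mathcal F=\mathcal H\times\mathcal R_\rho$. We make the usual measurability assumptions.

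For a pair $f=(h,r)$, write $f(x)=(1-r(x))h(x)\in\{-1,0,1\}$. Its request rate, error mass and conditional loss are
$$a(f)=P(f(x)=0),\qquad J(f)=P(f(x)=-y),\qquad L(f)=\frac{J(f)}{1-a(f)}.$$
We assume that the optimum $\eta=\min_{f\in\mathcal F}L(f)$ is attained and is at most $1/4$.

On round $t$ the learner chooses, possibly at random, a predictor $h_t$ and a request rule $R_t:\mathcal X\to[0,1]$. It also holds a pair $\hat f_t\in\mathcal F$, which it returns if training stops. An independent example $(x_t,y_t)\sim P$ is drawn and $x_t$ is revealed. With probability $R_t(x_t)$ the learner sees $y_t$. Otherwise it predicts $h_t(x_t)$ and receives no feedback. The request rate and excess loss of the round are
$$\rho_t=\mathbb E_x[R_t(x)],\qquad \Delta_t=\frac{\mathbb E_{x,y}\big[(1-R_t(x))\mathbf 1[h_t(x)\ne y]\big]}{1-\rho_t}-\eta,$$
with $\Delta_t=0$ if $\rho_t=1$.

Following Amin et al., an algorithm is *proper* if $(h_t,R_t)\in\mathcal F$, and *improper* if only $h_t\in\mathcal H$ is required. We call it *doubly improper* if $h_t$ may be any randomized classifier, in which case $\Delta_t$ also averages over its coins. In all three cases $\hat f_t\in\mathcal F$.

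Write $u^+=\max\{u,0\}$ and define
$$Q_T=\sum_{t\le T}\rho_t,\qquad S_T=\sum_{t\le T}\min\{\rho,2\Delta_t^+\}.$$
Then $\mathbb E[Q_T]$ is the expected number of requested labels. The quantity $S_T$ will bound the labels that an algorithm can save by performing poorly during training.

## 3 Lower Bound

We first explain why a new construction is needed. The distributions of Amin et al. put mass $\rho$ on a point $\hat x$ whose label is a fair coin. They put mass $(1-\rho)\beta$ on informative points, where $\beta=2\eta+16\sqrt{d\eta/T}$, and the rest on a noiseless point. Suppose $\rho\ge\beta$. A learner can then request every informative point and spend the remainder of the budget $\rho$ on $\hat x$. It sees every informative label, and its conditional loss is $\beta/2=\eta+8\sqrt{d\eta/T}$ on each round.

Moving a request away from $\hat x$ costs half a mistake there, and moving it to an informative point saves about the same. To force an overhead, we need a point on which good hypotheses do worse than guessing.

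**Definition 1.** *The classes $(\mathcal H,\mathcal R)$ have a* blind spot *of size $d$ with $k\ge1$ anchors if there are distinct points $\hat x,x'_1,\dots,x'_k,x_1,\dots,x_d$ and labels $\hat y,y'_1,\dots,y'_k$ such that:*

1. *every $h\in\mathcal H$ with $h(x'_i)=y'_i$ for all $i$ has $h(\hat x)\ne\hat y$;*
2. *these hypotheses shatter $x_1,\dots,x_d$;*
3. *some $r\in\mathcal R$ equals $1$ at $\hat x$ and $0$ at the other listed points.*

*The blind spot is* unconditional *if $h(\hat x)\ne\hat y$ for all $h\in\mathcal H$.*

For example, let $\mathcal H$ and $\mathcal R$ be halfspaces in $\mathbb R^{d+2}$. Take anchors $e_1,e_2,0$ with labels $1,1,-1$, and let $\hat x=e_1+e_2$, $\hat y=-1$ and $x_i=e_{i+2}$. Any affine $\phi$ satisfies $\phi(\hat x)=\phi(e_1)+\phi(e_2)-\phi(0)$, which gives the first condition. The remaining $d$ coordinates give the second. The halfspace $\langle e_1+e_2,x\rangle\ge3/2$ gives the third.

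Definition 1 asks for more than the separation condition of Amin et al., and in return it yields an additive bound.

**Theorem 1.** *Let $(\mathcal H,\mathcal R)$ have a blind spot of size $d$ with $k$ anchors. Assume that $\rho\le1/(4k)$ or that the blind spot is unconditional. For $0<\eta\le1/4$ and $0<\epsilon\le\eta/32$, there is a finite family of distributions, with a common marginal and optimum $\eta$, for which the following holds. If an improper algorithm has $L(\hat f_T)\le\eta+\epsilon$ with probability at least $3/4$ on every member, then on some member*
$$\mathbb E[Q_T]\ \ge\ \rho T-\mathbb E[S_T]+\frac{d\eta^2}{2000\,\epsilon^2}.$$

The first part of the next corollary is the additive form of the theorem of Amin et al. The second quantifies the impossibility of proper dual purpose labeling.

**Corollary 1.** *Take $\mathcal H,\mathcal R,\rho,\eta$ as in Theorem 1. In each part below, assume that an improper algorithm has the stated guarantees on all distributions with optimum $\eta$.*

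*(a) Fix $K>0$ and $T\ge1024K^2d/\eta$. Call round $t$ failed if $\Delta_t\ge K\sqrt{d\eta/t}$. Suppose that at most $\varphi T$ rounds fail in expectation, and that $L(\hat f_T)\le\eta+K\sqrt{d\eta/T}$ with probability at least $3/4$. Then on some distribution*
$$\mathbb E[Q_T]\ge(1-\varphi)\rho T+\frac{\eta T}{2000K^2}-4K\sqrt{d\eta T}.$$

*(b) Suppose that $\mathbb E[Q_T]\le\rho T$, as holds for every proper algorithm. If $\mathbb E[\frac1T\sum_t\Delta_t^+]\le\epsilon$, and $L(\hat f_T)\le\eta+\epsilon$ with probability at least $3/4$, then*
$$\epsilon\ge\min\left\{\frac\eta{32},\ \frac1{16}\Big(\frac{d\eta^2}{T}\Big)^{1/3}\right\}.$$

A second source of overhead is present even when $\eta=0$. Let $\mathcal X=\{\hat x,x'\}\cup([d]\times\mathbb N)$. Let $\mathcal H_d$ contain the functions that equal $1$ at $\hat x$ and $x'$ and equal $-1$ at most once in each row $\{i\}\times\mathbb N$. Let $\mathcal R^\star$ contain only the indicator of $\hat x$. The class $\mathcal H_d$ has VC dimension $d$. These classes have an unconditional blind spot of size $d$, with $\hat y=-1$, anchor $x'$ labeled $1$, and $x_i=(i,1)$.

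**Theorem 2.** *For $(\mathcal H_d,\mathcal R^\star)$ and $0<\epsilon\le1/64$, there is a finite family of distributions, with a common marginal and optimum $0$, for which the following holds. If a doubly improper algorithm has $L(\hat f_T)\le\epsilon$ with probability at least $3/4$ on every member, then on some member*
$$\mathbb E[Q_T]\ge\rho T-\mathbb E[S_T]+\frac d{128\,\epsilon}.$$

The proofs are in Appendix A.

## 4 Dual Purpose Labeling Algorithm

From now on, $d\ge1$ bounds the VC dimensions of $\mathcal H$ and $\mathcal R$. The algorithm takes a confidence $\delta\in(0,1)$ and an overhead $b\in[0,1]$ with $b+\rho>0$. For $\epsilon\in(0,1]$, define
$$D(\epsilon)=\min\Big\{d\log\frac3\epsilon,\ \log|\mathcal F|\Big\}+\log\frac{3\log(3/\epsilon)}\delta,$$
$$z=b+\min\{\rho,\epsilon\},\qquad z'=\begin{cases}z&\text{in the improper version,}\\ b+\rho&\text{in the doubly improper version.}\end{cases}$$

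DPL-Exchange runs in epochs. An epoch starts with a set $V$ of pairs whose excess loss is at most $\epsilon$, and it halves this bound. Each $g\in V$ is compared with a reference pair $f^\circ\in V$. Their *conflict region* is
$$G_g=\{x:g(x)f^\circ(x)=-1\}.$$
On $G_g$ both pairs predict and exactly one is wrong, so its mass is $O(\eta+\epsilon)$. Where either pair requests, labels come from playing that pair. Only $G_g$ needs targeted extra requests, and the algorithm pays for them by giving up some ordinary requests.

**The exchange.** Fix a pair $f=(h,r)$, a set $G$ on which $r=0$, and parameters $u,\sigma\in[0,1/2]$, $c\in[0,1/4]$ and $\gamma\in(0,1)$. Let $q=r+(1-r)u$. The strategy $\mathrm{Play}(f,u,\sigma,G)$ first flips a coin of bias $\gamma$ and requests the label on heads. On tails, it handles $x$ as follows.

| Action | Probability |
|---|---|
| request the label | $(1-\sigma)q(x)+c\mathbf 1_G(x)$ |
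| release the example | $\sigma q(x)$ |
| predict $h(x)$ | $1-q(x)-c\mathbf 1_G(x)$ |

A released example is also predicted by $h$, unless we say otherwise. To pay for targeted requests of total rate $s$, we use the release probability
$$\sigma(s)=\min\{1/2,\ (s+\gamma-b)^+/\rho\},$$
with $\sigma(s)=0$ if $\rho=0$.

The parameter $u$ spends any unused part of the budget $\rho$ on uniform requests. This leaves the conditional loss unchanged, and it supplies the labels needed to compare pairs with different request rates.

---

**Algorithm 1: DPL-Exchange.** Here $C_1$ and $C_2$ are sufficiently large absolute constants.

Start with $V=\mathcal F$. For $j=0,1,\dots$, set $\epsilon=2^{-j}$, $D=D(\epsilon)$ and $\gamma=z/4$. Pick any $f^\circ\in V$, and let $\hat f_t=f^\circ$ throughout the epoch.

**Phase 1 (a small labeled sample).** Let $m=\lceil C_1D/\epsilon\rceil$. Run $\mathrm{Play}(f^\circ,0,\sigma(0),\emptyset)$ for $\lceil2m/\gamma\rceil$ rounds. Let $P_1$ be the empirical measure of the first $m$ examples on which the coin shows heads. If there are fewer than $m$, play $f^\circ$ forever. Otherwise:

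- Set $B=\min\{1,\ 3P_1(f^\circ(x)=-y)+2\epsilon\}$ and $c=\min\{1/4,\ z'/(12B)\}$.
- Group the pairs in $V$ by their values on these $m$ points. Let $N$ contain one representative of each group, including $f^\circ$. Write $\pi(f)$ for the representative of $f$.
- For $g\in N$, let the *owner* of $G_g$ be whichever of $f^\circ$ and $g$ makes more mistakes on $G_g$ under $P_1$, breaking ties arbitrarily.

**Phase 2 (unlabeled estimates).** Run the same strategy for $\lceil C_1DB/\epsilon^2\rceil$ rounds, and let $P_2$ be the empirical measure of their features. For $g\in N$, set
$$\bar a_g=\min\Big\{\rho,\ P_2(g(x)=0)+\frac\epsilon{100B}\Big\},\qquad \kappa_g=\frac1{1-\bar a_g},\qquad u_g=1-(1-\rho)\kappa_g,$$
$$\Gamma_g=P_2(G_g)+\epsilon/8,\qquad\sigma_g=\sigma(c\Gamma_g).$$

**Phase 3 (comparison).** Let $w_1$ be uniform on $N$ and let $n=\lceil C_2D\,(B/(c\epsilon^2)+1/(\gamma\epsilon))\rceil$. For rounds $t=1,\dots,n$ of this phase:

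1. Draw $g\sim w_t$.
   - *Improper version.* Draw $f$ uniformly from $\{f^\circ,g\}$. Run $\mathrm{Play}(f,u_f,\sigma_g,G)$, where $G=G_g$ if $f$ is the owner and $G=\emptyset$ otherwise.
   - *Doubly improper version.* Run, as a single randomized strategy, the equal mixture of $\mathrm{Play}(f,u_f,\sigma_g,G_g)$ over $f\in\{f^\circ,g\}$. Predict released examples by a fair coin.
2. Let $p_g(x)$ be the probability of a request at $x$ given $g$, averaged over $f$. Let $\bar p_t=\sum_gw_t(g)p_g$, and let $\xi_t$ indicate that $y_t$ was requested. For every $g\in N$, set $Z_t(g)=\xi_t\psi_g(x_t,y_t)/\bar p_t(x_t)$, where
$$\psi_g(x,y)=\kappa_g\mathbf 1[g(x)=-y]-\kappa_{f^\circ}\mathbf 1[f^\circ(x)=-y]-\kappa_g\mathbf 1_{G_g}(x).$$
3. Update $w_{t+1}(g)\propto w_t(g)\big(1+(\gamma Z_t(g)/4)^2\big)$.

**Elimination.** Let $\widehat L(g)=\kappa_gP_2(G_g)+\frac1n\sum_tZ_t(g)$. Keep in $V$ the pairs $f$ with
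$$\widehat L(\pi(f))\le\min_{g\in N}\widehat L(g)+\epsilon/4.$$

---

The last term of $\psi_g$ is a control variate that can be estimated without labels. It makes $\psi_g$ vanish whenever $f^\circ$ predicts correctly. The weights grow for pairs whose estimates are noisy, which directs requests to them. The owner rule ensures that targeted requests remove enough mistakes to avoid raising the conditional loss by more than $O(\epsilon)$.

## 5 Generalization and Label Complexity Guarantees

Our guarantees are expressed through
$$\tau(\epsilon)=\frac\eta{\epsilon^2}+\frac{\eta^2}{z'\epsilon^2}+\frac1{z\epsilon}.$$

**Theorem 3.** *There is an absolute constant $C$ such that each version of DPL-Exchange satisfies the following with probability at least $1-\delta$. Every round has $\rho_t\le\rho+b$. Moreover, for all $\epsilon\in(0,1]$ and all $t\ge CD(\epsilon)\tau(\epsilon)$,*
$$\Delta_t\le\epsilon\qquad\text{and}\qquad L(\hat f_t)\le\eta+\epsilon.$$

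The bound on $\Delta_t$ concerns the strategy that is actually run, including its exploration. For DPL-IWAL, the corresponding statement needs the additional assumption that exploration does not raise the conditional loss.

Take $b=0$, and let $t$ be large enough that the bounds below are at most $\rho$. Theorem 3 gives excess loss
$$\tilde O\left(\Big(\frac{d\eta^2}t\Big)^{1/3}+\sqrt{\frac dt}\right)\ \text{(improper)},\qquad \tilde O\left(\sqrt{\frac{(1+\eta^2/\rho)\,d}t}\right)\ \text{(doubly improper)}.$$
By Corollary 1(b), the two rates are different already for halfspaces. A request in a conflict region saves half a mistake on average. A released example costs half a mistake if the learner may guess, so the exchange is free. If the learner must predict with $\mathcal H$, a released example can cost a whole mistake.

The overhead can also be chosen from the data, which gives a direct comparison with DPL-IWAL.

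**Corollary 2.** *Run the improper version with overhead $b_j=\min\{1,B_{j-1}^2+2^{-j}\}$ in epoch $j$, where $B_{j-1}$ is the previous value of $B$ and $B_{-1}=1$. With probability at least $1-\delta$, both $\Delta_t$ and $L(\hat f_t)-\eta$ are at most $O(\sqrt{D(1/t)/t})$ for all $t$, and for all $T$,*
$$Q_T\le\rho T+O\Big(\eta^2T+\sqrt{D(1/T)\,T}\Big).$$

We now state the minimax result announced in (1). Call a horizon $T$ *sufficient* for $(\epsilon,b,\eta)$ if some algorithm, on every distribution with optimum $\eta'\le\eta$, satisfies with probability at least $3/4$
$$L(\hat f_T)\le\eta'+\epsilon,\qquad\frac1T\sum_{t\le T}\Delta_t^+\le\epsilon,\qquad Q_T\le(\rho+b)T.\tag{2}$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\eta\in[0,1/4]$, $\rho\in[0,1/2]$, $b\in[0,1]$ with $b+\rho>0$, and $0<\epsilon\le1/64$. In both the improper and the doubly improper framework, with the corresponding $z'$:*

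*(a) for all classes of VC dimension at most $d$, every $T\ge Cd\,\tau(\epsilon)\log^2(1/\epsilon)$ is sufficient;*

*(b) for $(\mathcal H_d,\mathcal R^\star)$, every sufficient $T$ is at least $d\,\tau(\epsilon)/C$.*

Part (b) is proved in Appendix A. The other results of this section are proved in Appendix B.

## 6 Conclusion

We determined, up to logarithmic factors, how the speed of dual purpose learning depends on the labeling budget above the reference rate. Without overhead, the optimal rate is $t^{-1/3}$ for predictions from $\mathcal H$ and $t^{-1/2}$ for unrestricted predictions. Like DPL-IWAL, our algorithm maintains a version space and is not computationally efficient in general. Efficient algorithms, other losses, and an exact description of the classes that force the slower rate remain open.

## References

- K. Amin, G. DeSalvo, A. Rostamizadeh. Learning with labeling induced abstentions. *NeurIPS*, 2021.
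- A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. *ICML*, 2009.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- C. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
- C. Cortes, G. DeSalvo, C. Gentile, M. Mohri, S. Yang. Online learning with abstention. *ICML*, 2018.
- S. Dasgupta. Coarse sample complexity bounds for active learning. *NeurIPS*, 2005.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011a.
- M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011b.
- R. El-Yaniv, Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.
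- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- A. Gangrade, A. Kag, A. Cutkosky, V. Saligrama. Online selective classification with limited feedback. *NeurIPS*, 2021.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, R. Schapire. Efficient and parsimonious agnostic active learning. *NeurIPS*, 2015.
- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
- Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
- G. Neu, N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.
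- N. Puchkin, N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.
- S. Shekhar, M. Ghavamzadeh, T. Javidi. Active learning for binary classification with abstention. arXiv:1906.00303, 2019.
- J. Skalse, E. Pona, O. Simeone, N. Paoletti. Online conformal prediction beyond feedback. arXiv:2608.07139, 2026.
- Y. Zhu, R. Nowak. Efficient active learning with abstention. *NeurIPS*, 2022.

## A Lower Bound Proofs

### A.1 Theorem 1 and Corollary 1

Set $\lambda=4\epsilon/\eta\le1/8$ and $\omega=(1-\rho)\eta/(1/2-\lambda)$. Then $\eta\le\omega\le3\eta$ and $\omega\le2(1-\rho)/3$. For $s\in\{-1,1\}^d$, define $P_s$ as follows.

- The point $\hat x$ has mass $\rho$ and label $\hat y$.
- Each $x_i$ has mass $\omega/d$, and its label is $s_i$ with probability $1/2+\lambda$.
- The anchors share the remaining mass equally and carry their labels $y'_i$.

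If $\rho\le1/(4k)$, each anchor has mass at least $(1-\rho)/(3k)\ge1/(4k)\ge\rho$. So under either assumption of the theorem, every $h\in\mathcal H$ is always wrong on some point of mass at least $\rho$ among $\hat x$ and the anchors.

**Lemma 1.** *Let $h\in\mathcal H$ and $R:\mathcal X\to[0,1]$ have request rate $\rho_R$, and let $\Delta$ be their conditional loss under $P_s$ minus $\eta$. Let $v=\frac\omega d\sum_iR(x_i)$, and let $W$ be the total mass of the $x_i$ with $h(x_i)\ne s_i$. Then*
$$(1-\rho_R)\Delta\ \ge\ (1-\eta)(\rho-\rho_R)+\max\{v/2,\ 2\lambda W\}.$$

*Proof.* We bound the mass of unrequested mistakes. At most $\rho_R-v$ is requested on the point where $h$ is always wrong. That point therefore contributes at least $\rho-\rho_R+v$.

The points $x_i$ contribute at least $(1/2-\lambda)(\omega-v)\ge(1-\rho)\eta-v/2$. Their error mass before requests is $(1-\rho)\eta+2\lambda W$, so they also contribute at least $(1-\rho)\eta+2\lambda W-v$.

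The total is at least $\rho-\rho_R+(1-\rho)\eta+\max\{v/2,2\lambda W\}$. Subtracting $\eta(1-\rho_R)$ gives the claim. ∎

The lemma has two consequences. First, every $f\in\mathcal F$ has $L(f)\ge\eta+2\lambda W$. Definition 1 provides a hypothesis that fits the anchors and $s$, and a requester that selects only $\hat x$. This pair has loss exactly $\eta$, so the optimum is $\eta$. Since $2\lambda\omega\ge8\epsilon$, any pair with $L(f)\le\eta+\epsilon$ disagrees with $s$ on at most $d/8$ coordinates.

Second, apply the lemma to round $t$ of an improper algorithm, and write $v_t$ for its value of $v$. Dividing by $1-\eta\in[3/4,1]$ gives
$$\rho-\rho_t+v_t/2\le2\Delta_t^+.$$
The left side is also at most $\rho$, because $v_t\le\rho_t$. With $I_T=\sum_{t\le T}v_t$, summing shows that on every run
$$I_T\le2(Q_T+S_T-\rho T).\tag{3}$$

The expectation of $I_T$ is the expected number of labels seen at $x_1,\dots,x_d$. The next lemma is the standard testing argument for this number.

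**Lemma 2.** *Suppose that an algorithm, possibly doubly improper, has $L(\hat f_T)\le\eta+\epsilon$ with probability at least $3/4$ under every $P_s$. Then the average $\bar n$ of $\mathbb E_s[I_T]$ over $s$ is at least $d\eta^2/(1000\epsilon^2)$.*

*Proof.* The expected fraction of coordinates on which the returned hypothesis disagrees with $s$ is at most $\frac34\cdot\frac18+\frac14=\frac{11}{32}$.

Let $N_i$ count the labels seen at $x_i$, and let $s^i$ be $s$ with coordinate $i$ flipped. By the chain rule, the KL divergence between the transcripts under $s$ and $s^i$ is
$$\mathbb E_s[N_i]\cdot2\lambda\log\frac{1+2\lambda}{1-2\lambda}\le11\lambda^2\,\mathbb E_s[N_i].$$
The probabilities of getting coordinate $i$ wrong under $s$ and under $s^i$ sum to at least one minus the total variation distance. Average over $s$ and $i$, and apply the inequalities of Pinsker and Jensen. This gives
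$$\frac{11}{16}\ge1-\sqrt{\frac{11\lambda^2\bar n}{2d}}.$$
Hence $\bar n\ge d/(60\lambda^2)\ge d\eta^2/(1000\epsilon^2)$. ∎

*Proof of Theorem 1.* Take expectations in (3), average over $s$, and apply Lemma 2. ∎

*Proof of Corollary 1.* For (a), take $\epsilon=K\sqrt{d\eta/T}\le\eta/32$. A failed round adds at most $\rho$ to $S_T$, and any other round adds at most $2K\sqrt{d\eta/t}$. Thus $\mathbb E[S_T]\le\varphi\rho T+4K\sqrt{d\eta T}$, and Theorem 1 gives the claim.

For (b), suppose $\epsilon\le\eta/32$. Since $\mathbb E[S_T]\le2\epsilon T$, Theorem 1 gives $2\epsilon T\ge d\eta^2/(2000\epsilon^2)$. The claim follows from $4000<16^3$. ∎

### A.2 Theorem 2

Let $M=\lfloor1/(8\epsilon)\rfloor$, so that $M\ge8$ and $M\ge1/(9\epsilon)$. For $s\in[M]^d$, give $\hat x$ mass $\rho$ and a fair coin as its label. Spread the remaining mass uniformly on $[d]\times[M]$, with label $-1$ exactly at the points $(i,s_i)$. The optimum is $0$.

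Now let $v_t$ be the mass requested on $[d]\times[M]$, and let $I_T=\sum_tv_t$. Any predictor errs on half of the unrequested mass of $\hat x$. So $\rho-\rho_t+v_t\le2\Delta_t^+$, and the left side is again at most $\rho$. On every run,
$$I_T\le Q_T+S_T-\rho T.\tag{4}$$

**Lemma 3.** *If $L(\hat f_T)\le\epsilon$ with probability at least $3/4$ for every $s$, then the average $\bar n$ of $\mathbb E_s[I_T]$ is at least $d/(128\epsilon)$.*

*Proof.* Say that row $i$ is *found* if the returned hypothesis equals $-1$ at $(i,s_i)$. Each missed row adds at least $1/(dM)$ to the loss. A loss of at most $\epsilon$ thus allows at most $d/8$ missed rows, and the expected fraction of found rows is at least $21/32$.

Draw $s$ uniformly and fix a row $i$. Condition on the feature stream, the labels at $\hat x$, the learner's coins, and the other coordinates of $s$. Consider the auxiliary run in which every label in row $i$ is $1$. It does not depend on $s_i$, and the real run agrees with it until $(i,s_i)$ is requested.

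Suppose that the real run finds row $i$ with at most $M/4$ requests in that row. Then either $(i,s_i)$ is among the first $\lfloor M/4\rfloor$ requests of the auxiliary run in the row, or it is the one point of the row that the auxiliary output labels $-1$. This has probability at most $1/4+1/M\le3/8$.

Apply Markov's inequality to the number of requests in row $i$, and average over rows. We get $21/32\le3/8+4\bar n/(dM)$, so $\bar n\ge9dM/128\ge d/(128\epsilon)$. ∎

Theorem 2 follows from (4) and Lemma 3. ∎

### A.3 Theorem 4(b)

Fix either family above, and suppose that $I_T\le K$ whenever (2) holds. The value $v_t$ is determined by $R_t$ and the common marginal. We can therefore modify the algorithm so that it stops requesting as soon as a round would take $\sum_tv_t$ above $K$. Runs satisfying (2) are unchanged, and now $I_T\le K$ always. So the lower bound of Lemma 2 or Lemma 3 applies to $K$.

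Under (2) we have $S_T\le\min\{\rho,2\epsilon\}T$, and hence $Q_T+S_T-\rho T\le2zT$. For the family of A.2, inequality (4) lets us take $K=2zT$. This gives
$$T\ge\frac d{256\,z\epsilon}.$$
If $\epsilon>\eta/32$, then $\tau(\epsilon)=O(1/(z\epsilon))$, because $z\le z'$ and $z\le3/2$. In that case we are done.

Otherwise, use the family of A.1 as well. Since $v_t\le\omega\le3\eta$, we may take $K=3\eta T$. We may also take $K=4z'T$. This follows from (3) in the improper framework, and from $I_T\le Q_T$ in the doubly improper one. Therefore
$$T\ge\frac{d\eta}{3000\,\epsilon^2}\qquad\text{and}\qquad T\ge\frac{d\eta^2}{4000\,z'\epsilon^2}.$$
Together, the three bounds give $T=\Omega(d\,\tau(\epsilon))$. ∎

## B Proofs of Generalization and Label Complexity Guarantees

We use the following form of the relative approximation theorem.

**Fact** (Li, Long and Srinivasan [2001]). *There is an absolute constant $C_0$ with the following property. Let $\mathcal A$ be a family of events of VC dimension at most $d'$, and let $\alpha,\nu\in(0,1]$ and $\delta'\in(0,1/2]$. With probability at least $1-\delta'$, the empirical measure $\hat P$ of at least*
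$$\frac{C_0}{\alpha^2\nu}\Big(d'\log\frac3\nu+\log\frac1{\delta'}\Big)$$
*independent examples satisfies $|\hat P(A)-P(A)|\le\alpha(P(A)+\nu)$ for all $A\in\mathcal A$.*

For finite $\mathcal A$, the term $d'\log(3/\nu)$ may be replaced by $\log|\mathcal A|$, by Bernstein's inequality and a union bound.

Let $\mathcal A$ contain all events determined by $(f(x),g(x),y)$ for some $f,g\in\mathcal F$. It has at most $2^{18}|\mathcal F|^2$ members, and its VC dimension is $O(d)$ by Sauer's lemma.

Call epoch $j$ *valid* if, at its start, $V$ contains an optimal pair and all $f\in V$ have $L(f)\le\eta+\epsilon$, where $\epsilon=2^{-j}$. Epoch $0$ is valid. In Lemmas 4–8 we fix a valid epoch, condition on the history before it, and put $\delta'=\delta/(10(j+1)^2)$. Note that $\log(1/\delta')=O(D)$.

### B.1 Generalization Guarantees

**Lemma 4.** *With probability at least $1-3\delta'$, Phase 1 collects $m$ examples and the following hold for all $f\in V$ and $g\in N$.*

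1. $\min\{1,\eta+\epsilon\}\le B\le6(\eta+\epsilon)$. *In particular, $\epsilon\le B$ and $J(f)\le L(f)\le B$.*
2. $|L(f)-L(\pi(f))|\le4\epsilon/199$, *and* $\log|N|=O(D)$.
3. *The owner of $G_g$ has error mass at least $P(G_g)/4-\epsilon$ on $G_g$.*
4. $a(g)\le\bar a_g$, *and* $|\kappa_gJ(g)-L(g)|\le\epsilon/25$.
5. $|P_2(G_g)-P(G_g)|\le3\epsilon/200$, *and* $P(G_g)\le\Gamma_g\le P(G_g)+\epsilon/4\le3B$.

*Proof.* By a Chernoff bound, fewer than $m$ heads occur with probability at most $e^{-m/4}\le\delta'$. The coins are independent of the data, so the selected examples are i.i.d. By the Fact, except with probability $\delta'$,
$$|P_1(A)-P(A)|\le(P(A)+\epsilon)/200\qquad\text{for all }A\in\mathcal A.\tag{5}$$

*Item 1.* We have $\eta\le L(f^\circ)\le2J(f^\circ)$ and $J(f^\circ)\le\eta+\epsilon$. By (5),
$$2J(f^\circ)+\epsilon\le3P_1(f^\circ(x)=-y)+2\epsilon\le6(\eta+\epsilon).$$

*Item 2.* The event $\{f(x)\ne\pi(f)(x)\}$ has $P_1$-measure zero, so its probability is at most $\epsilon/199$. This bounds the differences in both $J$ and $a$. Since $1-a\ge1/2$ and $L\le1$, the losses differ by at most $4\epsilon/199$.

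If the minimum in $D$ is attained by $\log|\mathcal F|$, then $\log|N|\le D$. Otherwise $m\ge d$, and Sauer's lemma gives
$$\log|N|\le2d\log(em/d)=O\big(d\log(3/\epsilon)+d\log(D/d)\big)=O(D).$$

*Item 3.* Let $m_1$ and $m_2$ be the error masses on $G_g$ of the owner and of the other pair. Then $m_1+m_2=P(G_g)$, and (5) gives $m_2-m_1\le(P(G_g)+2\epsilon)/200$. The bound on $m_1$ follows.

For Phase 2, condition on Phase 1 and apply the Fact with $\alpha=\epsilon/(200B)$ and $\nu=B\ge\epsilon$. Except with probability $\delta'$, every $A\in\mathcal A$ that depends only on $x$ satisfies
$$|P_2(A)-P(A)|\le\frac{\epsilon\,(P(A)+B)}{200B}.\tag{6}$$

*Item 4.* By (6) and $a(g)\le\rho$, we have $0\le\bar a_g-a(g)\le\epsilon/(50B)$. Hence
$$|\kappa_gJ(g)-L(g)|=L(g)\,\kappa_g\,(\bar a_g-a(g))\le\epsilon/25.$$

*Item 5.* This follows from (6), since $P(G_g)\le J(g)+J(f^\circ)\le2B$. ∎

From now on, condition on Phases 1 and 2 and assume the conclusions of Lemma 4. By definition, $\kappa_g\in[1,2]$ and $u_g\in[0,\rho]$.

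Let $\mathbb E_t$ denote expectation given the history before the draw of $g$ in round $t$ of Phase 3. Given that history and $(x_t,y_t)$, the indicator $\xi_t$ has mean $\bar p_t(x_t)\ge\gamma$. Thus
$$\mathbb E_t[Z_t(g)]=\mu_g:=\mathbb E[\psi_g],\qquad|Z_t(g)|\le4/\gamma.$$

**Lemma 5.** *On every round of Phase 3, $\ \sum_gw_t(g)\,\mathbb E_t[Z_t(g)^2]\le36B/c$.*

*Proof.* The left side equals $\mathbb E_{x,y}\big[\sum_gw_t(g)\psi_g(x,y)^2/\bar p_t(x)\big]$. For $f\in N$, let $q_f(x)$ equal $1$ if $f(x)=0$ and $u_f$ otherwise. Each of $f^\circ$ and $g$ is played with probability at least $1/2$, and $\sigma_g\le1/2$. So in both versions,
$$p_g\ge\max\big\{q_{f^\circ}/4,\ q_g/4,\ (c/2)\mathbf 1_{G_g}\big\}.$$

If $f^\circ(x)=y$, then $g(x)=-y$ exactly when $x\in G_g$. Hence $\psi_g=0$.

If $f^\circ(x)=0$, then $\bar p_t(x)\ge1/4$ and $\psi_g^2\le4\cdot\mathbf 1[g(x)=-y]$. This region contributes at most $16\max_gJ(g)\le16B\le4B/c$.

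If $f^\circ(x)=-y$, there are three cases.

- When $g(x)=-y$, we have $\psi_g=\kappa_g-\kappa_{f^\circ}\in[-1,1]$. Therefore $\psi_g^2\le|u_g-u_{f^\circ}|/(1-\rho)\le2\max\{u_g,u_{f^\circ}\}\le8p_g(x)$.
- When $g(x)=0$, we have $\psi_g^2\le4\le16p_g(x)$.
- When $g(x)=y$, we have $x\in G_g$ and $\psi_g^2\le16\le32p_g(x)/c$.

In each case $\psi_g^2\le32p_g(x)/c$. Averaging over $w_t$ cancels the denominator $\bar p_t(x)$. This region therefore contributes at most $32J(f^\circ)/c\le32B/c$. ∎

The weight update turns this average bound into a bound for every pair.

**Lemma 6.** *With probability at least $1-2\delta'$, all $g\in N$ satisfy $\big|\frac1n\sum_tZ_t(g)-\mu_g\big|\le\epsilon/100$.*

*Proof.* Let $\Lambda=\log(2|N|/\delta')=O(D)$, and let
$$\Phi_t=\sum_{g\in N}\prod_{s<t}\big(1+(\gamma Z_s(g)/4)^2\big).$$
Lemma 5 gives $\mathbb E_t[\Phi_{t+1}]\le\Phi_t\exp(3\gamma^2B/c)$, and $\Phi_1=|N|$. By Markov's inequality, $\log\Phi_{n+1}\le\Lambda+3\gamma^2Bn/c$ except with probability $\delta'$. Since $\log(1+x)\ge x/2$ on $[0,1]$, every $g$ then satisfies
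$$\sum_tZ_t(g)^2\le\frac{32\Lambda}{\gamma^2}+\frac{96Bn}c.\tag{7}$$

Set $\lambda=\min\{\gamma/8,\ c\epsilon/(20000B)\}$, so that $|\lambda Z_t(g)|\le1/2$. As in Cesa-Bianchi et al. [2007], we use $e^{x-x^2}\le1+x$ for $|x|\le1/2$. For either sign,
$$\mathbb E_t\exp\big(\pm\lambda(Z_t(g)-\mu_g)-\lambda^2Z_t(g)^2\big)\le(1\pm\lambda\mu_g)e^{\mp\lambda\mu_g}\le1.$$
Apply Markov's inequality to the product over $t$, and take a union bound over $g$ and the sign. Except with probability $\delta'$, all $g$ satisfy
$$\Big|\sum_t(Z_t(g)-\mu_g)\Big|\le\frac\Lambda\lambda+\lambda\sum_tZ_t(g)^2.$$
By (7), the right side is at most
$$\Lambda\Big(\frac{12}\gamma+\frac{20000B}{c\epsilon}\Big)+\frac{\epsilon n}{200}.$$
This is at most $\epsilon n/100$ once $C_2$ is large enough. ∎

**Lemma 7.** *If the conclusions of Lemmas 4 and 6 hold, then the next epoch is valid, and the current epoch lasts $O(D(\epsilon)\tau(\epsilon))$ rounds.*

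*Proof.* By the definition of $\psi_g$,
$$\kappa_gP(G_g)+\mu_g=\kappa_gJ(g)-\kappa_{f^\circ}J(f^\circ).$$
Combining items 2, 4 and 5 of Lemma 4 with Lemma 6, every $f\in V$ satisfies
$$\big|\widehat L(\pi(f))+\kappa_{f^\circ}J(f^\circ)-L(f)\big|\le\frac{4\epsilon}{199}+\frac\epsilon{25}+\frac{6\epsilon}{200}+\frac\epsilon{100}<\frac\epsilon8.$$
The offset $\kappa_{f^\circ}J(f^\circ)$ does not depend on $f$. So an optimal pair survives the elimination, and every survivor has loss at most $\eta+\epsilon/8+\epsilon/4+\epsilon/8=\eta+\epsilon/2$.

Since $1/c\le4+12B/z'$ and $\gamma=z/4$, the three phases together last
$$O\Big(D\Big(\frac B{\epsilon^2}+\frac{B^2}{z'\epsilon^2}+\frac1{z\epsilon}\Big)\Big)$$
rounds. Substitute $B\le6(\eta+\epsilon)$. The additional terms $1/\epsilon$ and $1/z'$ are $O(1/(z\epsilon))$, because $z\le3/2$ and $z\le z'$. ∎

### B.2 Label Complexity and Loss During Training

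**Lemma 8.** *If the conclusions of Lemma 4 hold, every round of the epoch has $\rho_t\le\rho+b$ and $\Delta_t\le8\epsilon$.*

*Proof.* Consider a call $\mathrm{Play}(f,u,\sigma,G)$ with $f=(h,r)$ and $q=r+(1-r)u$. Put $\Gamma=0$ in Phases 1 and 2, and $\Gamma=\Gamma_g$ in Phase 3. In all cases $P(G)\le\Gamma$ and $\sigma=\sigma(c\Gamma)$.

*Request rate.* In Phases 1 and 2 we have $\mathbb E[q]=a(f)\le\rho$. In Phase 3, item 4 of Lemma 4 gives
$$\mathbb E[q]=1-(1-\rho)\kappa_f(1-a(f))\le\rho.$$
Next, $c\Gamma\le3Bc\le z'/4$ and $\gamma\le z'/4$. Thus
$$(c\Gamma+\gamma-b)^+\le(z'/2-b)^+\le\rho/2.$$
The cap in the definition of $\sigma$ therefore has no effect, and $\sigma\rho=(c\Gamma+\gamma-b)^+$. It follows that the request rate is at most
$$\gamma+(1-\sigma)\rho+c\Gamma\le\rho+b.$$
The same bound holds for a mixture of two such calls.

*Excess loss.* The $\gamma$-coin is independent of the example and does not affect the conditional loss, so we condition on tails. On $G$ we have $1-q\ge1/2\ge2c$. The probability of no request is therefore at least $\mathbb E[1-q]/2\ge1/4$. It suffices to prove that
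$$X:=\mathbb E\big[(\mathbf 1[\text{mistake}]-\eta)\,\mathbf 1[\text{no request}]\big]\le2\epsilon.$$
Write $X=X_1+X_2-X_3$, where $X_2$ is the contribution of released examples and
$$X_1=\mathbb E\big[(1-q)(\mathbf 1[h(x)\ne y]-\eta)\big],\qquad X_3=c\,\mathbb E\big[\mathbf 1_G\,(\mathbf 1[h(x)\ne y]-\eta)\big].$$
Validity of the epoch gives $X_1=(1-u)(1-a(f))(L(f)-\eta)\le\epsilon$. We bound the other two terms in three cases.

*Phases 1 and 2.* Here $X_3=0$ and $X_2\le\sigma\rho=(\gamma-b)^+\le\epsilon/4$.

*Phase 3, improper version.* Here $X_2\le\sigma\rho\le(z/2-b)^+\le\epsilon/2$. If $G=\emptyset$, then $X_3=0$. Otherwise $f$ is the owner. Item 3 of Lemma 4 and $\eta\le1/4$ then give
$$X_3\ge c\big(P(G)/4-\epsilon-\eta P(G)\big)\ge-\epsilon/4.$$

*Phase 3, doubly improper version.* Average the three terms over $f\in\{f^\circ,g\}$. A fair guess is wrong with probability $1/2$, so $X_2\le\sigma\rho(1/2-\eta)$. Exactly one of the two pairs is wrong on each example in $G_g$, so $X_3=cP(G_g)(1/2-\eta)$. Finally,
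$$\sigma\rho\le c\Gamma_g+(\gamma-b)^+\le cP(G_g)+\epsilon/2.$$
Hence $X_2-X_3\le\epsilon/4$.

In every case $X\le2\epsilon$. ∎

*Proof of Theorem 3.* In a valid epoch $j$, the conclusions of Lemmas 4 and 6 fail with total probability at most $5\delta'=\delta/(2(j+1)^2)$. These probabilities sum to less than $\delta$. By induction and Lemma 7, with probability at least $1-\delta$ all epochs are valid and all these conclusions hold.

On this event, Lemma 8 gives $\rho_t\le\rho+b$ on every round. In epoch $j$ we also have $\Delta_t\le8\cdot2^{-j}$ and $L(\hat f_t)\le\eta+2^{-j}$.

Both $z$ and $z'$ are nondecreasing in $\epsilon$, and they shrink by at most a factor of two when $\epsilon$ is halved. So $\epsilon\tau(\epsilon)$ is nonincreasing in $\epsilon$, and
$$2\tau(\epsilon)\le\tau(\epsilon/2)\le8\tau(\epsilon).$$
Now fix $\epsilon\in(0,1]$. By Lemma 7 and a geometric sum, the epochs with $2^{-j}>\epsilon/8$ last
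$$O\big(D(\epsilon/8)\,\tau(\epsilon/8)\big)=O\big(D(\epsilon)\,\tau(\epsilon)\big)$$
rounds in total. Every later round satisfies both claimed bounds. ∎

*Proof of Corollary 2.* Lemmas 4–8 hold for any overhead chosen before the epoch starts, so we may work on the same event. Item 1 of Lemma 4 gives
$$\max\{\eta^2,2^{-j}\}\le b_j=O(\eta^2+2^{-j}).$$
In epoch $j$ we therefore have $\tau(2^{-j})\le3\cdot4^j$, and any round $t$ of that epoch satisfies $t=O(D(2^{-j})4^j)$.

We also have $2^j\le t$. This is trivial for $j=0$, and otherwise Phase 1 of the preceding epoch lasts at least $2^j$ rounds. Hence $2^{-j}=O(\sqrt{D(1/t)/t})$, which gives the loss bounds. Summing $\rho_t\le\rho+O(\eta^2+\sqrt{D(1/t)/t})$ over $t\le T$ gives the bound on $Q_T$. ∎

*Proof of Theorem 4(a).* Run DPL-Exchange with $\delta=1/4$, so that $D(\epsilon)=O(d\log(1/\epsilon))$. Since $\tau$ increases with the optimum, Theorem 3 gives the first and third conditions of (2).

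For the second condition, the epochs with $2^{-j}\le\epsilon/16$ contribute at most $\epsilon T/2$ to $\sum_t\Delta_t^+$. There are $O(\log(1/\epsilon))$ earlier epochs. By Lemmas 7 and 8 and the monotonicity of $\epsilon\tau(\epsilon)$, each of them contributes
$$O\big(D(2^{-j})\,2^{-j}\,\tau(2^{-j})\big)=O\big(D(\epsilon)\,\epsilon\,\tau(\epsilon)\big).$$
Their total is at most $\epsilon T/2$ when $T\ge Cd\,\tau(\epsilon)\log^2(1/\epsilon)$ and $C$ is large enough. ∎
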